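# Learning Zero-shot Transfer from Image-Text Pairs under Separability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP learns zero-shot classifiers from image-text pairs that carry no class labels. Existing guarantees for its loss need a score function that both separates the latent classes and is nearly constant within each class. Supervised learning needs only the first property. In this paper, we show that the first property also suffices for learning from pairs, provided that the two modalities are conditionally independent given the class. For any separable model class of VC dimension $d$, we obtain zero-shot risk $\tilde O(d/n)$ from $n$ pairs, which is the minimax rate with labels. For linear and kernel heads with margin $\gamma$, we give a polynomial-time algorithm that reaches risk $\epsilon$ from $\tilde O(\gamma^{-8}\epsilon^{-2})$ pairs, and a statistical query lower bound with the same exponent of $\epsilon$. Neither upper bound depends on the number of classes, their frequencies, or the within-class variance. In contrast, we construct separable data on which the minimizer of the CLIP loss has top-1 error close to one, for every batch size, temperature and weight decay.

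## 1 Introduction

Vision-language pretraining uses captions in place of class labels. CLIP (Radford et al., 2021) trains a score $f(x,y)$ to prefer the caption paired with an image over the other captions in the batch. It then classifies a new image by scoring it against one text prompt per class.

Chen et al. (2024) explained this zero-shot transfer in a model where image and text are independent given a shared latent class. They observed that two pairs in a batch can have the same class, so that some negatives are false. Their guarantee assumes a score function with two properties: it separates the classes with a margin $\gamma$, and its variance within a class is at most $\beta$. For batch size $B$, the bound is nontrivial only if $\beta=O(\gamma^3/B)$.

The second property asks for much more than correct classification. It requires a clear photograph of a dog and a barely visible dog to receive almost the same score. A learner with labels has no such requirement. This leads to the question we study: *if the model class contains a good zero-shot classifier, can one always be learned from pairs, and at what cost compared with labels?*

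There are three difficulties. First, the contrastive loss penalizes within-class variation through the false negatives, so it can prefer a bad classifier to a perfect one. Second, the false-negative rate of an image is the frequency of its class, which is unknown and differs between images. Third, a comparison with a false negative is a fair coin flip, so tools for noise rates bounded away from $1/2$ do not apply. Our contributions are as follows.

- **Pairs match labels in sample complexity.** If a class of VC dimension $d$ contains a perfect zero-shot classifier, then $n$ pairs give risk $\tilde O(d/n)$ (Theorem 4.2). This is optimal up to a logarithm even with labels, and it allows infinitely many classes.
- **A margin suffices for polynomial time.** For linear heads on any bounded features, a two-stage stochastic update reaches risk $\epsilon$ and recovers half of the margin, using $\tilde O(\gamma^{-8}\epsilon^{-2})$ pairs (Theorem 5.1). Efficient statistical query algorithms cannot improve the exponent of $\epsilon$ (Theorem 5.6).
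- **The CLIP loss does not have these guarantees.** For every number of classes, there is a separable distribution on which its minimizer errs with probability at least $0.99$. The same distribution works for all batch sizes, temperatures, weight decays and positive-pair regularization weights (Theorem 6.2).

**Notation.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the Hilbert norm, which for matrices is the Frobenius norm. The symbol $C$ denotes an absolute constant, and $\tilde O$ hides logarithmic factors. We adopt the usual measurability conventions for VC classes.

## 2 Related Work

**Theory of contrastive pretraining.** Saunshi et al. (2019) introduced the latent-class analysis. Their bound contains an intraclass deviation term. They called a guarantee that competes with supervised learning the ideal result, and showed with a two-element function class that contrastive loss minimization does not achieve it. We prove a zero-shot version of that guarantee for separable data, using different algorithms. The closest work is Chen et al. (2024), whose data model we use.

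Oko et al. (2025) and Li et al. (2026) bound downstream error by the excess contrastive risk over the best measurable score. That score is the pointwise mutual information, which for separable classes is constant within each class. These bounds therefore also need a model class that can suppress within-class variation. Parulekar et al. (2023) study representations that are constant on clusters. Alon et al. (2024) and Shen (2025) give PAC guarantees for predicting supplied comparison labels, without latent classes.

**Co-training and label noise.** Learning from conditionally independent views goes back to Blum and Mitchell (1998); see also Dasgupta et al. (2001). For two classes, Balcan and Blum (2010) showed that agreement on unlabeled pairs essentially identifies the target, and that halfspaces can be learned in polynomial time. These are the closest precedents for Theorems 4.2 and 5.1. Their algorithm reduces the task to learning with random label noise. For three or more labels, that problem has superpolynomial statistical query complexity even when the noise matrix is known (Diakonikolas et al., 2025). We avoid this reduction by using the cross-modal margin.

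**False negatives and negative mining.** Debiased contrastive learning (Chuang et al., 2020) uses a known class prior and additional positives. Huynh et al. (2022) detect false negatives heuristically. Our first stage is a form of semi-hard negative mining (Schroff et al., 2015). Its analysis draws on noise cancellation by symmetry (Charoenphakdee et al., 2019) and on updates adapted to level sets of the current score (Kalai and Sastry, 2009; Diakonikolas et al., 2020). The new step is to use the mined examples as a provable source of positives.

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

**Assumption 3.1.** The latent class $z$ equals $k$ with probability $p_k>0$, where $k$ ranges over $K\le\infty$ values. Given $z=k$, the image $x\sim\mathcal D_{x|k}$ and the text $y\sim\mathcal D_{y|k}$ are independent.

The learner receives i.i.d. pairs $(x_i,y_i)$. It does not see the classes $z_i$, and it knows neither $K$ nor the $p_k$.

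### 3.2 Zero-shot Risk and Separability

Let $(x,y,z)$ and $(x',y',z')$ be independent draws. The *zero-shot risk* of a score $f$ and its margin version are

$$R(f)=\mathbb P\big(z\ne z',\ f(x,y)\le f(x,y')\big),\qquad R_\gamma(f)=\mathbb P\big(z\ne z',\ f(x,y)-f(x,y')<\gamma\big).$$

These quantities control the usual task, in which a new image is scored against independent prompts $y_k\sim\mathcal D_{y|k}$.

**Lemma 3.2.** Let $K<\infty$ and $p_{\min}=\min_k p_k$. The top-$r$ error of $f$ is at most $R(f)/(rp_{\min})$. The correct prompt beats all other prompts by at least $\gamma$ with probability at least $1-R_\gamma(f)/p_{\min}$.

Section 4 assumes only that the model class contains a score with $R(f^*)=0$. For the algorithm, we fix a feature map $\Phi$ into a Hilbert space with $\|\Phi(x,y)\|\le1$, and write $f_w=\langle w,\Phi\rangle$. For example, $\Phi(x,y)=h(y)g(x)^\top$ gives the linear head $\langle Wg(x),h(y)\rangle$ on locked encoders $g$ and $h$.

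**Assumption 3.3 ($(\alpha,\gamma)$-Separability).** For some $\gamma\in(0,1]$, there is a $w^*$ with $\|w^*\|\le1$ and $R_\gamma(f_{w^*})\le\alpha$.

**Remark 3.4.** This is the image-to-text margin condition in the $(\alpha,\beta,\gamma)$-completeness of Chen et al. (2024), with the margin normalized by $\|w^*\|$. We drop their variance condition and their text-to-image margin.

## 4 Pairs Match Labels in Sample Complexity

Let $\mathcal F$ be any class of scores, such as those computed by two neural encoders. Let $d\ge1$ be the VC dimension of the sets $\{(x,y,y'):f(x,y)>f(x,y')\}$ for $f\in\mathcal F$. We take $n$ even. Our estimator chooses a score and a grouping of the sample together.

**Definition 4.1 (Finest consistent partition).** Let $\Pi$ be a partition of $[n]$, and write $i\sim j$ when $i$ and $j$ share a block. A score $f$ is *consistent* with $\Pi$ if

$$f(x_i,y_{i'})>f(x_i,y_j)\qquad\text{whenever } i\sim i' \text{ and } i\not\sim j,$$

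including the case $i'=i$. Among consistent pairs $(f,\Pi)$ with $f\in\mathcal F$, let $(\hat f,\hat\Pi)$ minimize $|\{(i,j):i\sim j\}|$.

The one-block partition is consistent with every score, so the estimator is well defined.

**Theorem 4.2.** Suppose Assumption 3.1 holds and $R(f^*)=0$ for some $f^*\in\mathcal F$. Then, with probability at least $1-\delta$,

$$R(\hat f)\le C\,\frac{d\log n+\log(1/\delta)}{n}.$$

Within a class, images and texts are matched at random. We show that for this reason no consistent partition can split more than $\tilde O(d)$ pairs off any class. Since $\hat\Pi$ has no more within-block pairs than the true partition, it also cannot merge much across classes. The next result shows that labels do not improve the rate.

**Proposition 4.3.** For $n\ge d\ge2$ there is a class $\mathcal F$ of VC dimension at most $d$ with the following property. For every learner that sees $n$ labeled triples $(x_i,y_i,z_i)$, some distribution satisfying the conditions of Theorem 4.2 gives $\mathbb E R(\hat f)\ge(d-1)/(16n)$.

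**Remark 4.4 (Non-separable data).** Define the label-free quantity

$$H(f)=\mathbb P\big(f(x,y)<f(x,y')\big)+\tfrac12\,\mathbb P\big(f(x,y)=f(x,y')\big).$$

By exchangeability, the event $z=z'$ contributes exactly $\frac12\sum_kp_k^2$. The remainder lies between $R(f)/2$ and $R(f)$. Standard uniform convergence therefore shows that an empirical minimizer of $H$ has expected risk at most $2\inf_{\mathcal F}R+O(\sqrt{d/n})$. This simpler argument gives neither the rate $d/n$ nor an efficient algorithm.

## 5 Zero-shot Transfer in Polynomial Time

The estimator of Section 4 searches over partitions. We now give an efficient method. For a batch $\{(x_i,y_i)\}_{i\in[B]}$ and a weight $w$, the *cell* of pair $i$ consists of the texts that image $x_i$ scores about as highly as its own caption:

$$J_i(w)=\Big\{j\in[B]:\ \big\lfloor 2f_w(x_i,y_j)/\gamma\big\rfloor=\big\lfloor 2f_w(x_i,y_i)/\gamma\big\rfloor\Big\}.$$

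**Algorithm 1.** The inputs are $\gamma$ and $B\ge3$. Set $m=\lceil2048\gamma^{-2}\log B\rceil$, and let $\mathrm{Proj}$ denote projection onto the unit ball.

*Stage 1 (contrast within cells).* Set $w_1=0$. For $t=1,\dots,B$, draw a fresh batch and compute

$$g_t=\frac1B\sum_{i\in[B]}\frac1{|J_i(w_t)|}\sum_{j\in J_i(w_t)}\big[\Phi(x_i,y_i)-\Phi(x_i,y_j)\big],\qquad w_{t+1}=\mathrm{Proj}\Big(w_t+\frac{\gamma}{16}g_t\Big).$$

Choose $\hat w$ uniformly from $w_1,\dots,w_B$.

*Stage 2 (train on screened negatives).* Set $u_1=0$. For $t=1,\dots,B$, draw a fresh batch and do the following.

1. Let $\xi_j=\Phi(x_j,y_1)-\Phi(x_j,y_2)$. For $a\in\{1,2\}$, let $N_a=J_a(\hat w)\setminus\{1,2\}$, and let $\bar\xi_a$ be the average of $\xi_j$ over $j\in N_a$.
2. *Flag* pair 2 as a false negative if $|N_1|,|N_2|\ge m$ and $\|\bar\xi_1-\bar\xi_2\|<\gamma/2$.
3. If there is no flag and $\langle u_t,\xi_1\rangle<\gamma/2$, set $u_{t+1}=\mathrm{Proj}(u_t+\frac\gamma8\xi_1)$. Otherwise set $u_{t+1}=u_t$.

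Output $\hat f=f_{\hat u}$, where $\hat u$ is chosen uniformly from $u_1,\dots,u_B$.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.3 hold. Algorithm 1 uses $n=2B^2$ pairs and $O(B^3)$ operations on feature vectors, and

$$\mathbb E R(\hat f)\le\mathbb E R_{\gamma/2}(\hat f)\le C\Big(\frac{\log B}{\gamma^4B}+\frac{B\alpha}{\gamma^3}\Big).$$

In particular, if $\alpha=0$, then $n=\tilde O(\gamma^{-8}\epsilon^{-2})$ pairs give expected risk at most $\epsilon$. If $\alpha>0$, then $B=\Theta((\gamma\alpha)^{-1/2})$ gives expected risk $\tilde O(\gamma^{-7/2}\sqrt\alpha)$.

The algorithm uses only inner products and linear combinations of features, so it also runs in polynomial time with a kernel. Lemma 3.2 gives the following consequence.

**Corollary 5.2.** Let $\alpha=0$ and $K<\infty$. With $\tilde O(\gamma^{-8}p_{\min}^{-2}\epsilon^{-2})$ pairs, the correct prompt is ranked first with margin $\gamma/2$, with probability at least $1-\epsilon$ over training and testing.

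We next explain the two stages. Let $\rho_i$ be the fraction of $j\in J_i(w)$ with $z_j\ne z_i$, and call $\rho(w)=\mathbb E\rho_1$ the *impurity* of $w$. Within a cell, the false negatives cancel in expectation, however much they vary. A true negative in the cell is tied with the caption under $w$ but separated from it under $w^*$, so it moves $w$ toward $w^*$. Such progress cannot continue indefinitely, and the cells become pure.

**Lemma 5.3.** Under the conditions of Theorem 5.1, $\mathbb E\rho(\hat w)\le34/(\gamma^2B)+12B\alpha/\gamma$.

Small impurity does not imply good classification. For example, when $\alpha=0$, the weight $-w^*$ has zero impurity and gets every cross-class comparison wrong. However, the members of $N_a$ are selected through their texts alone. If the cell is pure, their *images* are independent samples from the class of pair $a$. Stage 2 can therefore decide whether $z_1=z_2$ by a two-sample test.

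**Lemma 5.4.** Suppose the conditions of Theorem 5.1 hold and $\|w\|\le1$. Let $e(w)$ be the probability that the flag computed with $\hat w=w$ differs from $\mathbb 1[z_1=z_2]$. Then

$$e(w)\le\frac{128\rho(w)+6\alpha}{\gamma}+\frac2B+\frac{12m}{\gamma(B-1)}.$$

**Remark 5.5 (High probability).** Run $O(\log(1/\delta))$ copies of the algorithm, each with expected risk at most $\epsilon$. By Markov's inequality, one of them has risk at most $2\epsilon$ with probability $1-\delta/2$. Select the copy with the smallest empirical $H$ on $O(\epsilon^{-2}\log(1/\delta))$ fresh pairs. By Remark 4.4 and Hoeffding's inequality, its risk is $O(\epsilon)$ with probability $1-\delta$.

### 5.1 A Matching Lower Bound for Statistical Queries

Theorem 4.2 needs about $1/\epsilon$ pairs, while Theorem 5.1 needs about $1/\epsilon^2$. We give evidence that this gap is computational. For a query $\psi(x,y)\in[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(t)$ of Feldman et al. (2017) may return any value within $\max\{1/t,\sqrt{p(1-p)/t}\}$ of $p$. It models the accuracy available from $t$ samples. Our construction adapts their planted biclique argument.

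**Theorem 5.6.** Fix $c\in(0,1)$. Let $\epsilon$ be sufficiently small and $L=\log(1/\epsilon)$. There are a bilinear feature map of dimension $O(L^6)$ and a family of two-class distributions satisfying Assumptions 3.1 and 3.3, with $\alpha=0$ and $\gamma=\Omega(L^{-3})$, for which the following holds. Every randomized algorithm making at most $(1/\epsilon)^{(c/4)\log L}$ queries to $\mathrm{VSTAT}(\epsilon^{-2+c})$ has $\mathbb ER(\hat f)\ge\epsilon/3$ for some distribution in the family and some valid oracle.

On this family, risk $\epsilon/10$ is attainable with $\tilde O(1/\epsilon)$ pairs by Theorem 4.2, and in polynomial time with $\tilde O(1/\epsilon^2)$ pairs by Theorem 5.1.

## 6 The CLIP Loss Fails under Separability Alone

The population CLIP loss with batch size $B$ and temperature $\tau$ is

$$L_B(f,\tau)=\mathbb E\log\sum_{j\in[B]}e^{[f(x_1,y_j)-f(x_1,y_1)]/\tau}+\mathbb E\log\sum_{j\in[B]}e^{[f(x_j,y_1)-f(x_1,y_1)]/\tau}.$$

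We show that the variance condition cannot be dropped from the analysis of this loss. In our example, a text expresses its class in one of two strong styles or in one faint style. The use of low-norm points follows Long and Servedio (2010).

**Definition 6.1 (A case study).** Fix $2\le K<\infty$ and $q\in(0,1/2]$, and set $\kappa=q^3/(3000K^2)$. Let $v_1,\dots,v_K\in\mathbb R^{K-1}$ be unit vectors with $\langle v_k,v_l\rangle=-1/(K-1)$ for $k\ne l$. Draw $z$ uniformly from $[K]$. Independently, draw a style $\zeta$ equal to $(1,0)$, $(0,1)$ or $\kappa(1,-2)$, with probabilities $q/2$, $q/2$ and $1-q$. Set $x=v_z$ and $y=\zeta\otimes v_z$, and use the linear head $f_W(x,y)=\langle Wx,y\rangle$.

**Theorem 6.2.** This distribution satisfies Assumptions 3.1 and 3.3 with $\alpha=0$ and $\gamma=\kappa/\sqrt{10K}$. The same margin holds in the text-to-image direction. Nevertheless, for all $B\ge2$, $\tau>0$ and $\lambda,\mu\ge0$, any minimizer of

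$$L_B(f_W,\tau)-\lambda\,\mathbb Ef_W(x,y)+\mu\|W\|^2\tag{6.1}$$

has top-1 zero-shot error at least $1-2q$. A minimizer exists if $\lambda=0$ or $\mu>0$.

**Remark 6.3.** The term with $\lambda$ is the positive-pair regularizer of Chen et al. (2024). The penalty $\mathbb E\|Wx-y\|^2$ is also covered, because $\mathbb Exx^\top$ is a multiple of the identity. If same-class negatives were deleted from $L_B$, the loss would tend to zero along the separating direction. Algorithm 1 learns this distribution in time $\mathrm{poly}(K,1/q,1/\epsilon)$.

## 7 Conclusion

Under conditional independence, a good zero-shot classifier can be learned from pairs whenever the model class contains one. For separable data the minimax sample complexity is that of supervised learning, up to a logarithm, and a margin makes the task solvable in polynomial time. The variance condition in earlier guarantees is needed by the CLIP loss, but the learning problem itself does not need it.

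**Limitations and future work.** Algorithm 1 trains a head on fixed features and uses batches of size $\tilde O(\gamma^{-4}/\epsilon)$. We have not optimized the power of $\gamma$. Its error scales as $\sqrt\alpha$, whereas the bound of Chen et al. (2024) is linear in $\alpha$ under their stronger assumption. Theorem 5.6 concerns a restricted model of computation and uses a rare class, so faster efficient rates may hold for balanced classes. Theorem 6.2 concerns unnormalized linear heads. We have not evaluated the algorithm on real data.

## A Proof of Results in Section 3

**Proof of Lemma 3.2.** Let $e_{kl}$ be the probability that $f(x,y_k)\le f(x,y_l)$ for $x\sim\mathcal D_{x|k}$. By Assumption 3.1, $R(f)=\sum_{k\ne l}p_kp_le_{kl}$. The expected number of wrong prompts scoring at least as high as the correct one is $\sum_{k\ne l}p_ke_{kl}\le R(f)/p_{\min}$. A top-$r$ error requires $r$ such prompts, so Markov's inequality gives the first claim. The second claim follows in the same way from the events defining $R_\gamma$. ∎

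Both upper bounds use the following consequence of Assumption 3.1.

**Fact A.1 (Random matching).** Condition on the classes of a sample. Draw $x_i\sim\mathcal D_{x|z_i}$ and $\tilde y_i\sim\mathcal D_{y|z_i}$ independently. Independently of these, draw a uniform permutation $\pi$ among those that preserve classes. Then $(x_i,\tilde y_{\pi(i)})_i$ has the conditional law of the sample.

Indeed, this holds for each fixed class-preserving $\pi$.

## B Proof of Results in Section 4

**Lemma B.1.** Let $\Lambda=4\log_2(4n^{4d+3}/\delta)$. With probability at least $1-\delta/2$, for every consistent $(f,\Pi)$ and every class, some block of $\Pi$ contains all but at most $\Lambda$ of the indices of that class.

**Proof.** Use Fact A.1 and condition on everything except $\pi$. Fix a class with index set $I$ of size $m>\Lambda$, since smaller classes need no argument.

The *pattern* of $f$ is the array $\mathbb 1[f(x_i,\tilde y_j)>f(x_i,\tilde y_l)]$ for $i,j,l\in I$. The set of patterns does not depend on $\pi$. By Sauer's lemma, it has at most $(n^3+1)^d\le n^{4d}$ elements. A pattern determines the sets

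$$T_i(b)=\Big\{j\in I:\ \big|\{l\in I:f(x_i,\tilde y_l)\ge f(x_i,\tilde y_j)\}\big|\le b\Big\}.$$

Considering a lowest-scoring member of $T_i(b)$ shows that $|T_i(b)|\le b$.

Suppose $(f,\Pi)$ is consistent, and call the nonempty intersections of its blocks with $I$ the *parts*. For a part $A$ and $i\in A$, every text indexed by $\pi(A)$ strictly outscores every text indexed by $I\setminus\pi(A)$. Hence

$$\pi(A)=T_i(|A|)\qquad\text{for all } i\in A.\tag{B.1}$$

Let $b$ be the largest size of a part, and suppose $b<m-\Lambda$. We bound the probability of this event for a fixed pattern.

*Case 1: $b\le m/4$.* By (B.1), $\pi(i)\in T_i(m/4)$ for every $i\in I$. This has probability at most

$$(m/4)^m/m!\le(e/4)^m\le2^{-\Lambda/4}.$$

*Case 2: $m/4<b<m-\Lambda$.* Let $A$ be a largest part and take $i_0\in A$. By (B.1), $A'=\pi(A)$ equals $T_{i_0}(b)$. Applying (B.1) to every part shows that $A$ is exactly the set of $i\in I$ whose highest-scoring texts, among those indexed by $I$, all have indices in $A'$. Thus $(A,A')$ is determined by the pattern and $(i_0,b)$, which leaves at most $n^2$ candidates. For each candidate with $|A|=|A'|=b$,

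$$\mathbb P\big(\pi(A)=A'\big)=\binom mb^{-1}\le2^{-\min\{b,m-b\}}\le2^{-\Lambda/4}.$$

A union bound over the patterns and the at most $n$ observed classes gives failure probability at most $2n^{4d+3}2^{-\Lambda/4}=\delta/2$. ∎

**Proof of Theorem 4.2.** Suppose $z_i=z_{i'}=k$ and $z_j=l\ne k$. Then $(x_i,y_{i'},y_j)$ has conditional law $\mathcal D_{x|k}\times\mathcal D_{y|k}\times\mathcal D_{y|l}$. Since $R(f^*)=0$, the true partition is almost surely consistent with $f^*$.

Let $\sim$ refer to $\hat\Pi$, and count ordered pairs. By minimality, $|\{i\sim j\}|\le|\{z_i=z_j\}|$. Remove the pairs common to both sets. On the event of Lemma B.1, we obtain

$$|\{i\sim j,\ z_i\ne z_j\}|\le|\{i\not\sim j,\ z_i=z_j\}|\le2\Lambda n.$$

The last step holds because a class of size $m$ contributes at most $2\Lambda m$ split pairs. By consistency, $\hat f(x_i,y_i)>\hat f(x_i,y_j)$ whenever $i\not\sim j$. Therefore

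$$\hat R(\hat f):=\frac{1}{n(n-1)}\sum_{i\ne j}\mathbb 1\big[z_i\ne z_j,\ \hat f(x_i,y_i)\le\hat f(x_i,y_j)\big]\le\frac{2\Lambda}{n-1}.\tag{B.2}$$

We use the following consequence of the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For $N$ i.i.d. observations and a class of sets with growth function $S$, with probability at least $1-\delta'$ every set $E$ in the class satisfies

$$\mathbb P(E)\le2\,\mathbb P_N(E)+4\,\frac{\log S(2N)+\log(4/\delta')}{N},$$

where $\mathbb P_N$ is the empirical measure.

Since $n$ is even, the ordered pairs $i\ne j$ split into $2(n-1)$ oriented perfect matchings. Each matching gives $N=n/2$ i.i.d. observations, and the error events have $S(n)\le(n+1)^d$. Apply the bound to each matching with $\delta'=\delta/(4n)$, and average. With probability at least $1-\delta/2$,

$$R(f)\le2\hat R(f)+8\,\frac{d\log(n+1)+\log(16n/\delta)}n\qquad\text{for all }f\in\mathcal F.$$

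Combining this with (B.2) proves the theorem. ∎

**Proof of Proposition 4.3.** This is the standard unseen-point argument. Take $x\in\mathbb R^d$, $y\in\{\pm1\}$ and $\mathcal F=\{y\langle w,x\rangle:w\in\mathbb R^d\}$, which has VC dimension at most $d$. Draw $\omega\in\{\pm1\}^d$ uniformly.

Let $z$ be a uniform sign, $y=z$, and $x=z\omega_\iota e_\iota$. Here the independent index $\iota$ equals each of $2,\dots,d$ with probability $1/n$, and equals $1$ otherwise. The weight $w=\omega$ has zero risk.

Each index in $\{2,\dots,d\}$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. For a test image with an absent index, $z$ is independent of the image and the sample. The learner then errs with probability at least $1/2$ given $z\ne z'$. Averaging over $\omega$ gives $\mathbb ER(\hat f)\ge\frac12\cdot\frac{d-1}{4n}\cdot\frac12$. ∎

## C Proof of Results in Section 5

Fix $w$ and a fresh batch. Write the Stage 1 direction as $g=g^=+g^{\ne}$, where the two terms collect the summands with $z_j=z_i$ and with $z_j\ne z_i$.

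**Lemma C.1.** We have $\mathbb Eg^==0$ and $\mathbb E\|g^=\|^2\le8/B$.

**Proof.** Use Fact A.1 and condition on everything except $\pi$. Let $A_{ij}$ be the set of $l\in[B]$ with $\lfloor2f_w(x_i,\tilde y_l)/\gamma\rfloor=\lfloor2f_w(x_i,\tilde y_j)/\gamma\rfloor$. For a class with index set $I$ and for $i,j\in I$, define

$$M_{ij}=\frac1{|A_{ij}|}\sum_{l\in A_{ij}\cap I}\big[\Phi(x_i,\tilde y_j)-\Phi(x_i,\tilde y_l)\big].$$

These vectors do not depend on $\pi$. They satisfy $\|M_{ij}\|\le2$ and $Bg^==\sum_iM_{i\pi(i)}$.

If $l\in A_{ij}$, then $A_{il}=A_{ij}$. The terms indexed by $(j,l)$ and $(l,j)$ therefore cancel, and $\sum_{j\in I}M_{ij}=0$. This proves $\mathbb EM_{i\pi(i)}=0$.

We compute the variance as in Hoeffding (1951). For distinct $i,i'\in I$, the zero row sums give

$$\mathbb E\langle M_{i\pi(i)},M_{i'\pi(i')}\rangle=\frac{\sum_{j\ne j'}\langle M_{ij},M_{i'j'}\rangle}{|I|(|I|-1)}=\frac{-\sum_j\langle M_{ij},M_{i'j}\rangle}{|I|(|I|-1)}\le\frac4{|I|-1}.$$

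Hence $\mathbb E\|\sum_{i\in I}M_{i\pi(i)}\|^2\le8|I|$. The sums for different classes are independent and centered, so $\mathbb E\|Bg^=\|^2\le8B$. ∎

**Proof of Lemma 5.3.** Let $\Delta_{ij}=\Phi(x_i,y_i)-\Phi(x_i,y_j)$ and $V_{ij}=\mathbb 1[z_i\ne z_j,\ \langle w^*,\Delta_{ij}\rangle<\gamma]$. Then $\mathbb EV_{ij}\le\alpha$.

Take $j\in J_i(w)$ with $z_j\ne z_i$. The definition of the cell gives $\langle w,\Delta_{ij}\rangle\le\gamma/2$. Since $\langle w^*,\Delta_{ij}\rangle\ge-2\ge\gamma-3$, we also have $\langle w^*,\Delta_{ij}\rangle\ge\gamma-3V_{ij}$. With $\bar\rho=\frac1B\sum_i\rho_i$, it follows that

$$\langle g^{\ne},w^*-w\rangle\ge\frac\gamma2\bar\rho-\frac3B\sum_{i\ne j}V_{ij},\qquad\|g^{\ne}\|^2\le4\bar\rho^2\le4\bar\rho.$$

Together with Lemma C.1, this gives

$$\mathbb E\langle g,w^*-w\rangle\ge\frac\gamma2\rho(w)-3B\alpha,\qquad\mathbb E\|g\|^2\le8\rho(w)+\frac{16}B.$$

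Projection does not increase the distance to $w^*$. Expanding the square with step size $\gamma/16$, we get

$$\mathbb E\big[\|w_{t+1}-w^*\|^2\,\big|\,w_t\big]\le\|w_t-w^*\|^2-\frac{\gamma^2}{32}\rho(w_t)+\frac38\gamma B\alpha+\frac{\gamma^2}{16B}.$$

Sum over $t\in[B]$ and use $\|w_1-w^*\|\le1$. This yields $\mathbb E\rho(\hat w)\le32/(\gamma^2B)+12B\alpha/\gamma+2/B$, and the claim follows since $\gamma\le1$. ∎

**Proof of Lemma 5.4.** Condition on $x_1$, $x_2$, all texts and all classes. This determines $N_1,N_2,\rho_1,\rho_2$. By Assumption 3.1, the images $x_j$ with $j\ge3$ remain independent, with laws $\mathcal D_{x|z_j}$. Define

$$\mu_k=\mathbb E_{x\sim\mathcal D_{x|k}}\big[\Phi(x,y_1)-\Phi(x,y_2)\big],$$

so that $\|\mu_k\|\le2$. We bound the unconditional probabilities of three bad events.

*(i) For some $a$, we have $|N_a|\ge m$ and $\|\bar\xi_a-\mu_{z_a}\|\ge\gamma/4$.*

If $|N_a|\ge m$, then $|J_a|\le2|N_a|$. At most a fraction $2\rho_a$ of $N_a$ therefore lies outside class $z_a$, and the conditional mean of $\bar\xi_a$ is within $8\rho_a$ of $\mu_{z_a}$. By Markov's inequality, $8\rho_a>\gamma/8$ has probability at most $64\rho(w)/\gamma$.

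The distance from $\bar\xi_a$ to its conditional mean has conditional expectation at most $2/\sqrt m\le\gamma/16$. Changing one image changes this distance by at most $4/|N_a|$. By McDiarmid's inequality, the distance reaches $\gamma/8$ with probability at most $\exp(-m\gamma^2/2048)\le1/B$. Summing over $a$, event (i) has probability at most $128\rho(w)/\gamma+2/B$.

*(ii) We have $z_1\ne z_2$ and $\|\mu_{z_1}-\mu_{z_2}\|<\gamma$.*

Let $\alpha_1$ be the probability over $x\sim\mathcal D_{x|z_1}$ that $f_{w^*}(x,y_1)-f_{w^*}(x,y_2)<\gamma$. Define $\alpha_2$ with the indices exchanged. Then

$$\langle w^*,\mu_{z_1}-\mu_{z_2}\rangle\ge2\gamma-3(\alpha_1+\alpha_2),\qquad\mathbb E\big[\mathbb 1[z_1\ne z_2]\,\alpha_a\big]\le\alpha.$$

Event (ii) forces $\alpha_1+\alpha_2>\gamma/3$. By Markov's inequality, its probability is at most $6\alpha/\gamma$.

*(iii) We have $z_1=z_2$ and $|N_a|<m$ for some $a$.*

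The set $N_1$ is a function of $(x_1,y_1,y_3,\dots,y_B)$. Let $\phi(x_1,y_1)=\mathbb P(|N_1|<m\mid x_1,y_1)$, and let $\mathcal D_x,\mathcal D_y$ be the marginal laws. Since $p_k\mathcal D_{y|k}\le\mathcal D_y$ as measures,

$$\mathbb P\big(z_1=z_2,\ |N_1|<m\big)=\sum_kp_k^2\,\mathbb E_{\mathcal D_{x|k}\times\mathcal D_{y|k}}\phi\le\mathbb E_{\mathcal D_x\times\mathcal D_y}\phi.$$

Under the law on the right, the $B-1$ texts $y_1,y_3,\dots,y_B$ are exchangeable given $x_1$. The map $y\mapsto\lfloor2f_w(x_1,y)/\gamma\rfloor$ takes at most $4/\gamma+2\le6/\gamma$ values. Hence at most $6m/\gamma$ of these texts lie in level sets containing at most $m$ of them. The right side is therefore at most $6m/(\gamma(B-1))$. The same bound holds for $N_2$.

Suppose none of the three events occurs. If $z_1=z_2$, both sets are large and $\|\bar\xi_1-\bar\xi_2\|<\gamma/2$, so the flag is raised. If $z_1\ne z_2$, then either a set is small or $\|\bar\xi_1-\bar\xi_2\|>\gamma/2$, so the flag is not raised. Adding the three bounds proves the lemma. ∎

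**Proof of Theorem 5.1.** Condition on $\hat w$ and write $e=e(\hat w)$. Let $U_t$ indicate an update in step $t$ of Stage 2, and let $V_t=\mathbb 1[\langle w^*,\xi_1\rangle<\gamma]$ in that step.

When an update occurs, $\langle w^*-u_t,\xi_1\rangle\ge\gamma/2-3V_t$. Since $\|\xi_1\|\le2$,

$$\|u_{t+1}-w^*\|^2\le\|u_t-w^*\|^2-\frac{\gamma^2}{16}U_t+\frac{3\gamma}4U_tV_t.$$

If $U_tV_t=1$, then either a false negative was not flagged or a true negative violates the margin. Thus $\mathbb E[U_tV_t]\le e+\alpha$. Summing over $t$ gives

$$\frac1B\sum_{t\in[B]}\mathbb EU_t\le\frac{16}{\gamma^2B}+\frac{12(e+\alpha)}\gamma.$$

If $z_1\ne z_2$ and $\langle u_t,\xi_1\rangle<\gamma/2$, then either an update occurs or the flag is wrong. The batch is independent of $u_t$, so $\mathbb ER_{\gamma/2}(f_{u_t})\le\mathbb EU_t+e$. Averaging over $t$ and $\hat w$,

$$\mathbb ER_{\gamma/2}(\hat f)\le\frac{16}{\gamma^2B}+\frac{13\,(\mathbb Ee(\hat w)+\alpha)}\gamma.$$

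Lemmas 5.3 and 5.4 give $\mathbb Ee(\hat w)\le C\big(\log B/(\gamma^3B)+B\alpha/\gamma^2\big)$, which proves the risk bound. Each of the $2B$ steps uses $B$ pairs and $O(B^2)$ vector operations. ∎

**Proof of Theorem 5.6.** All asymptotics are as $\epsilon\to0$ with $c$ fixed.

*Construction.* Let $s=\lceil100L\rceil$ and $r=\lfloor(c/4)\log_2(1/\epsilon)\rfloor$. Choose a prime $Q\in[s^2,2s^2]$ and set $D=sQ$. Images and texts lie in $\{\pm1\}^D$, with coordinates indexed by $[s]\times\mathbb F_Q$. For each polynomial $P$ over $\mathbb F_Q$ of degree at most $r$, let

$$S_P=\{(i,P(i)):i\in[s]\},\qquad h_P(x)=\frac1s\sum_{j\in S_P}x_j-\frac12.$$

The distribution $\mathcal D_P$ has two classes, and $x,y$ are i.i.d. within each class.

- Class 1 has probability $\epsilon$. Its points are uniform conditioned on equaling $1$ on $S_P$, so that $h_P=1/2$.
- Class 0 has probability $1-\epsilon$. Its points are uniform conditioned on $h_P\le-1/4$.

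By Hoeffding's inequality, the law of a class 0 point is within total variation $e^{-s/32}\le\epsilon^3$ of uniform.

The product $h_P(x)h_P(y)$ is at least $1/16$ within a class and at most $-1/8$ across classes. Write $h_P(x)=\langle a,(x,1)\rangle$, where $\|a\|^2=1/s+1/4\le1$. With $\Phi(x,y)=(x,1)\otimes(y,1)/(D+1)$ and $w^*=a\otimes a$, Assumption 3.3 holds with $\alpha=0$ and $\gamma=3/(16(D+1))$.

*One query distinguishes few distributions from uniform.* Let $t=\epsilon^{-2+c}$. Inner products below are in $L^2$ of the uniform law on pairs. Class 1 has density $\ell_P=4^s\,\mathbb 1[x=y=1\text{ on }S_P]$, and $\langle\ell_P,\ell_{P'}\rangle=4^{|S_P\cap S_{P'}|}$. For $P\ne P'$, this is at most $4^r\le\epsilon^{-c/2}$.

Fix a query $\psi$. Let $\psi_0$ be its uniform mean and $\psi_P$ its mean under $\mathcal D_P$. Put $\sigma^2=\psi_0(1-\psi_0)\ge\|\psi-\psi_0\|^2$. Call $P$ *bad* if $\psi_0$ is not a valid answer under $\mathcal D_P$. If $\sigma=0$, then $\psi$ is constant and no $P$ is bad, so assume $\sigma>0$.

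For a bad $P$, the gap $\Delta=|\psi_P-\psi_0|$ exceeds both $1/t$ and $\sqrt{\psi_P(1-\psi_P)/t}$. Hence

$$\sigma^2\le\psi_P(1-\psi_P)+\Delta<2t\Delta^2.$$

We also have $\Delta\le\epsilon|\langle\psi-\psi_0,\ell_P\rangle|+2\epsilon^3$ and $2\epsilon^3\le\Delta/2$. It follows that

$$|\langle\psi-\psi_0,\ell_P\rangle|>\sigma\epsilon^{-c/2}/\sqrt8.$$

Suppose there are $b\ge1$ bad polynomials. Sum their densities with the appropriate signs and apply the Cauchy–Schwarz inequality:

$$b\,\sigma\epsilon^{-c/2}/\sqrt8<\sigma\sqrt{b\,4^s+b^2\epsilon^{-c/2}}.$$

For small $\epsilon$ we have $\epsilon^{-c}/8-\epsilon^{-c/2}\ge1$, so $b\le4^s=\mathrm{poly}(1/\epsilon)$.

*The output is usually independent of $P$.* Let the oracle return $\psi_0$ whenever this is valid, and $\psi_P$ otherwise. Fix the random bits of the algorithm, and let $f_0$ be its output when every answer is $\psi_0$. There are $Q^{r+1}\ge(1/\epsilon)^{(c/2)\log L}$ polynomials. By a union bound over the queries of this run, the algorithm outputs $f_0$ for a $1-o(1)$ fraction of them.

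*A fixed output has large risk.* Let $e_P$ be the probability that $f_0(x,y)\le f_0(x,y')$ when $x,y$ come from class 0 and $y'$ comes from class 1. Under $\mathcal D_P$, we have $R(f_0)\ge\epsilon(1-\epsilon)e_P$.

Replacing $x$ and $y$ by uniform points changes $e_P$ by at most $2\epsilon^3$. For uniform $P$, the $\chi^2$-divergence between the averaged law of $y'$ and the uniform law satisfies

$$1+\chi^2=\mathbb E_{P,P'}2^{|S_P\cap S_{P'}|}=\sum_{A\subseteq[s]}Q^{-\min\{|A|,r+1\}}\le\Big(1+\frac1Q\Big)^s+\frac{2^s}{Q^{r+1}}=1+o(1).$$

For three independent uniform points, the event $f_0(x,y)\le f_0(x,y')$ has probability at least $1/2$. Hence $\mathbb E_Pe_P\ge1/2-o(1)$, uniformly in $f_0$. Discarding the $o(1)$ fraction of exceptional $P$ and averaging over the random bits gives average risk at least $\epsilon(1/2-o(1))\ge\epsilon/3$. ∎

## D Proof of Results in Section 6

For $\xi\in\mathbb R^B$, let

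$$\ell(\xi)=\log\Big(\frac1B\sum_je^{\xi_j}\Big)-\frac1B\sum_j\xi_j.$$

This function is convex and nonnegative. A vector $a\in\mathbb R^3$ assigns a score $a(\zeta)$ to each of the three styles, in the order of Definition 6.1. With $\sigma_j=\langle v_{z_1},v_{z_j}\rangle$, define

$$G(a)=\mathbb E\,\ell\big((\sigma_ja(\zeta_j))_{j\in[B]}\big)+\mathbb E\,\ell\big((\sigma_ja(\zeta_1))_{j\in[B]}\big).$$

The two estimates below are uniform in $B$.

**Lemma D.1.**

1. If $\|a\|_\infty,\|a'\|_\infty\le M$, then $|G(a)-G(a')|\le2\min\{2,M\}\|a-a'\|_\infty$.
2. If $t,s\ge0$, then $G(t+s,t-s,0)-G(t,t,0)\ge\frac{q^2}{8K^2}\min\{s,s^2\}$.

**Proof.** The gradient $\nabla\ell(\xi)$ is the softmax of $\xi$ minus the uniform vector, so its $\ell_1$ norm is at most $2$. Along the segment from $0$ to $\xi$, the derivative of the softmax $P$ has $\ell_1$ norm

$$\sum_jP_j\Big|\xi_j-\sum_lP_l\xi_l\Big|\le\Big(\sum_jP_j\xi_j^2\Big)^{1/2}\le\|\xi\|_\infty.$$

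Thus $\|\nabla\ell(\xi)\|_1\le\min\{2,\|\xi\|_\infty\}$. Since $|\sigma_j|\le1$, part 1 follows.

For part 2, let $a'=(t,t,0)$, and let $\varepsilon_j$ equal $1$, $-1$ or $0$ according to the style $\zeta_j$. The first score vector assigns $a'(\zeta_j)+\varepsilon_js$ to $\zeta_j$. Condition on the classes and on which $\varepsilon_j$ vanish. The remaining $\varepsilon_j$ are independent uniform signs.

By Jensen's inequality, the perturbation does not decrease the second term of $G$. Let $P_j\propto e^{\sigma_ja'(\zeta_j)}$ be probability weights. The first term increases by

$$\begin{aligned}\mathbb E\log\sum_jP_je^{\sigma_j\varepsilon_js}&=\frac12\,\mathbb E\log\sum_{j,l}P_jP_l\cosh\big((\sigma_j\varepsilon_j-\sigma_l\varepsilon_l)s\big)\\&\ge\frac12\sum_{j,l}P_jP_l\,\mathbb E\log\cosh\big((\sigma_j\varepsilon_j-\sigma_l\varepsilon_l)s\big).\end{aligned}$$

The equality averages $\varepsilon$ with $-\varepsilon$, and the inequality uses concavity of the logarithm.

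Let $T=\{j:z_j=z_1,\ \varepsilon_j\ne0\}$. Each $j\in T$ has the largest possible exponent $t$, so $P_j\ge1/B$. Keeping only distinct $j,l\in T$ gives the lower bound

$$\frac{|T|(|T|-1)}{4B^2}\log\cosh(2s).$$

Finally, $\mathbb E|T|(|T|-1)\ge B(B-1)(q/K)^2$, $(B-1)/B\ge1/2$, and $\log\cosh(2s)\ge\min\{s,s^2\}$. ∎

**Proof of Theorem 6.2.** Write $W$ as two stacked square blocks $W_1,W_2$.

*Separability.* Take $(W_1,W_2)=(3I,I)/\sqrt{10(K-1)}$, which has norm one. Same-class scores equal $3$, $1$ or $\kappa$, divided by $\sqrt{10(K-1)}$. All cross-class scores are negative. This gives the margin in both directions. Also $\|x\|,\|y\|\le1$, as required.

*Reduction to two parameters.* The image-to-text loss is affine along a direction $\Delta$ only if $\langle\Delta x_1,y_2-y_1\rangle=0$ almost surely. This forces $\Delta v_k=0$ for every $k$, and hence $\Delta=0$. So (6.1) is strictly convex.

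The objective is invariant under permutations of the classes. At a minimizer, $\langle W_iv_k,v_l\rangle$ therefore depends only on $i$ and on whether $k=l$. Since $\sum_lv_l=0$, we get $W_i=\tau\theta_iI$ for some $\theta\in\mathbb R^2$.

By averaging over permutations, a minimizer among matrices of this form is a global minimizer. The objective is coercive in $\theta$ if $\mu>0$. It is also coercive if $\lambda=0$, because $L_B\ge K^{-1}\mathbb E\langle\theta,\zeta_2-\zeta_1\rangle_+$ and the three styles are affinely independent. This proves existence in both cases.

Let $a_\theta(\zeta)=\langle\theta,\zeta\rangle$ and $\bar\zeta=\mathbb E\zeta=\frac q2(1,1)+(1-q)\kappa(1,-2)$. Since $\mathbb E\sigma_j=0$ for $j\ge2$, the objective (6.1) equals

$$2\log B+G(a_\theta)-\lambda'\langle\theta,\bar\zeta\rangle+\mu'\|\theta\|^2,\tag{D.1}$$

where $\lambda'=2(1-1/B)+\lambda\tau>0$ and $\mu'\ge0$. By Lemma D.1, $G(a_\theta)=O(\|\theta\|^2)$, so small positive multiples of $\bar\zeta$ give a value below $2\log B$. Since $G\ge0$, a minimizer $\theta$ must satisfy $\langle\theta,\bar\zeta\rangle>0$.

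*The faint style receives a negative score.* Write $\theta=(t+s,t-s)$. The faint style has score $\kappa(3s-t)$. Suppose for contradiction that $3s-t\ge0$, and set $\omega=\kappa/q\le1/4$. We have

$$0<\langle\theta,\bar\zeta\rangle\le qt+\kappa(3s-t).$$

If $t<0$, this gives $|t|<4\omega s$. If $t\ge0$, then $t\le3s$. In both cases,

$$s>0,\qquad\|\theta\|\le\sqrt{20}\,s,\qquad t_+-t\le4\omega s.$$

Let $\theta'$ be the orthogonal projection of $\theta$ onto the line through $\bar\zeta$. The sine of the angle between $\bar\zeta$ and $(1,1)$ is at most $\sqrt{10}\,\omega$, so $\|\theta'-(t,t)\|\le20\omega s$. Under both $\theta$ and $\theta'$, the score of the faint style has absolute value at most $\sqrt5\,\kappa\|\theta\|\le10\omega s$.

Put $b=(t_++s,\,t_+-s,\,0)$ and $b'=(t_+,\,t_+,\,0)$. Then

$$\|a_\theta-b\|_\infty\le10\omega s,\qquad\|a_{\theta'}-b'\|_\infty\le24\omega s,$$

and all four vectors have sup norm at most $5s$. Both parts of Lemma D.1 now give

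$$G(a_\theta)-G(a_{\theta'})\ge\Big(\frac{q^2}{8K^2}-340\,\omega\Big)\min\{s,s^2\}>0,$$

where the last step uses $\omega=q^2/(3000K^2)$. Moreover, $\langle\theta',\bar\zeta\rangle=\langle\theta,\bar\zeta\rangle$ and $\|\theta'\|\le\|\theta\|$. Thus $\theta'$ has a strictly smaller value of (D.1), a contradiction. We conclude that $\kappa(3s-t)<0$.

*Zero-shot error.* Given the class of the image, fix one other class. With probability $(1-q)^2\ge1-2q$, both of their prompts have the faint style. The correct prompt then has a negative score. The other prompt has that score multiplied by $-1/(K-1)$, which is positive. The top-1 prediction is therefore wrong. ∎
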